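# THE MINIMAL COST OF UMBRELLA SAMPLING WITH SINGLE SPIN FLIPS

Claude

*Autonomous unpublished manuscript*

We ask how small the asymptotic variance of Markov chain importance sampling can be made by the choice of the sampling distribution. The chain is the single spin flip Metropolis chain on $\{-1,+1\}^N$, and one run must serve all observables at all temperatures. Relative to independent sampling, the smallest achievable variance is $O(N^3)$ for every Hamiltonian and $O(N^2\log^3N)$ for every zero-field Ising ferromagnet. Both orders are attained, the first by frustrated pair interactions and the second by an inhomogeneous chain. For the mean field Ising model the optimum is asymptotic to $4N^2$, whereas the distribution that is uniform over energy levels gives $N^2\log N$. The general upper bounds are existence results; we do not claim that the weights can be computed efficiently.

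*Key words and phrases.* Markov chain Monte Carlo, importance sampling, umbrella distribution, Metropolis algorithm, spectral gap, Ising model.

## 1. Introduction.

Umbrella sampling [Torrie and Valleau (1977)] replaces a family of physical distributions by a single artificial one, which is simulated by a Markov chain and then reweighted. The artificial distribution has two duties:

(i) it must cover every member of the family; and

(ii) it must let a local chain travel quickly between the regions that it covers.

Madras and Piccioni (1999), hereafter MP, showed in two examples that both can be met at polynomial cost. This paper asks what the *best* umbrella costs, and how that cost depends on the system.

Let $\Omega=\{-1,+1\}^N$ with $N\ge3$. For a strictly positive probability $\nu$, run the Metropolis chain that proposes to flip a uniformly chosen spin. Estimate $E^\mu f$ by the ratio of the empirical averages of $f\,d\mu/d\nu$ and $d\mu/d\nu$. As in MP, $s^\nu_\mu(f)$ is the asymptotic variance of this estimator and $\sigma^2_\mu(f)$ is the variance of $f$ under $\mu$. For a family $\mathcal F$ of distributions, define

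$$
V(\mathcal F,\nu)=\sup_{\mu\in\mathcal F}\ \sup_{f:\,\sigma_\mu(f)>0}\frac{s^\nu_\mu(f)}{\sigma_\mu^2(f)},\qquad V(\mathcal F)=\inf_\nu V(\mathcal F,\nu). \tag{1.1}
$$

We call $V(\mathcal F)$ the *cost* of the family. It is the number of steps that are worth one independent observation from each member. Our main interest is in the Gibbs families $\mathcal G(H)=\{\mu_\theta:\theta\ge0\}$, where $\mu_\theta\propto e^{-\theta H}$. A *pair interaction* is a Hamiltonian $H=-\sum_{i<j}J_{ij}x_ix_j$, without external field. It is a *ferromagnet* if all $J_{ij}\ge0$.

For the mean field Ising model, MP proved that $V\le(N+1)^3$. We obtain the following.

| Family | Cost |
|---|---|
| Worst single distribution | $(4+o(1))N^2$ |
| Mean field Ising model, $\theta\ge0$ | $(4+o(1))N^2$ |
| Worst ferromagnet, $\theta\ge0$ | $\Theta(N^2\log^3N)$ |
| Worst $H$ with $\max H-\min H\le N$, $0\le\theta\le1$ | $\Theta(N^{5/2})$ |
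| Worst $H$, and also worst pair interaction, $\theta\ge0$ | $\Theta(N^3)$ |

Thus a cubic bound holds for every energy landscape. Every connected ferromagnet costs $N^{2+o(1)}$, whatever its geometry or critical behavior, and frustration can add a full power of $N$.

Most rigorous work analyzes a prescribed scheme, such as tempering [Woodard, Schmidler and Huber (2009)] or umbrella sampling along a collective variable [Lee, Santana-Gijzen and Weare (2026)]. Chak, Lelièvre, Stoltz and Vaes (2023) optimize the sampling distribution for Langevin dynamics, explicitly for one observable in one dimension and numerically otherwise. Trebst, Huse and Troyer (2004) optimize weights that depend on the energy. They observe round trip times of order $(N\log N)^2$ for the planar Ising ferromagnet.

The closest theorem that we know is due to Olesker-Taylor and Zanetti (2021). For any positive $\mu$ on a connected graph, they construct $\nu\ge(1-\varepsilon)\mu$ and a $\nu$-reversible chain with spectral gap at least $\varepsilon/(12\,\mathrm{diam}^2)$. Their transitions are designed together with $\nu$, and comparison with the Metropolis chain loses a factor $N$. This gives $O(N^3)$ for one distribution, and $O(N^4)$ for a Gibbs family when combined with the $1/k$ ensemble of Hesselbo and Stinchcombe (1995).

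Except in the mean field case, our umbrellas need not be functions of the energy, and we give no fast way to evaluate them. In particular, we do not settle MP's question whether flat energy distributions work for more realistic models. The lower bounds hold however much effort is spent on finding the weights.

Section 2 develops the general tools. Sections 3, 4 and 5 treat the mean field model, arbitrary Hamiltonians and ferromagnets. The Appendix shows that MP's spectral gap bound survives, with the same constant, when their umbrella is convolved with any distribution.

## 2. Variances and Dirichlet forms.

Let $d$ be the Hamming distance, and call $\{x,y\}$ an edge if $d(x,y)=1$. For a nonnegative measure $\lambda$ on $\Omega$, of total mass $|\lambda|$, put

$$
\mathcal E_\lambda(g)=\frac1N\sum_{\text{edges }\{x,y\}}\min\{\lambda(x),\lambda(y)\}\,(g(x)-g(y))^2 .
$$

For a probability $\lambda$, this is the Dirichlet form of the Metropolis chain. It is increasing and homogeneous in $\lambda$, and

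$$
\mathcal E_{\lambda+\lambda'}\ge\mathcal E_\lambda+\mathcal E_{\lambda'}. \tag{2.1}
$$

MP used this inequality to compare mixtures with simulated tempering. We use it to assemble umbrellas from pieces. Say that $\lambda$ *controls* $\mu$ if $\sigma^2_\mu(g)\le\mathcal E_\lambda(g)$ for every $g$.

**PROPOSITION 2.1.** (i) *If $\lambda$ controls every member of $\mathcal F$, then $V(\mathcal F)\le2|\lambda|$. If $\lambda$ is also strictly positive, then $V(\mathcal F,\lambda/|\lambda|)\le2|\lambda|$.*

(ii) *Let $\mu$ belong to the closure of $\mathcal F$, and let $g$ change by at most $1$ across each edge. Then, for every $\nu$,*

$$
V(\mathcal F,\nu)\,\mathcal E_\nu(g)\ge2\big(\sigma_\mu(g)-\tfrac12\big)_+^2. \tag{2.2}
$$

PROOF. Let $P$ be the Metropolis kernel and $L=I-P$, and take inner products in $L^2(\nu)$. The spectrum of $L$ lies in $[0,2]$. By (2.4) of MP and the usual variance formula for reversible chains,

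$$
s^\nu_\mu(f)=\langle h,(2-L)L^{-1}h\rangle,\qquad h=(f-E^\mu f)\,d\mu/d\nu .
$$

For (i), adding an arbitrarily small constant to $\lambda$ lets us assume that it is positive. Take $\nu=\lambda/|\lambda|$ and $u=L^{-1}h$. Then

$$
\mathcal E_\nu(u)=\langle h,u\rangle=\operatorname{Cov}_\mu(f,u)\le\sigma_\mu(f)\big(|\lambda|\,\mathcal E_\nu(u)\big)^{1/2}.
$$

Hence $s^\nu_\mu(f)\le2\mathcal E_\nu(u)\le2|\lambda|\sigma^2_\mu(f)$.

For (ii), by continuity we may assume $\mu\in\mathcal F$. Take $f=g$ and write $\sigma=\sigma_\mu(g)$. We have $\langle h,g\rangle=\sigma^2$. Since $|Lg|\le1$, we also have $|\langle h,Lg\rangle|\le E^\mu|g-E^\mu g|\le\sigma$. Thus $\langle h,(2-L)g\rangle\ge\sigma(2\sigma-1)$. The Cauchy–Schwarz inequality for the nonnegative operator $(2-L)L^{-1}$, applied to $h$ and $Lg$, gives

$$
\langle h,(2-L)g\rangle^2\le s^\nu_\mu(g)\,\langle Lg,(2-L)g\rangle\le2s^\nu_\mu(g)\,\mathcal E_\nu(g).
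$$

This proves (2.2). □

REMARK. All our lower bounds come from (2.2), which holds more generally. Consider an irreducible reversible chain on the product of $\Omega$ with a finite label set, with marginal $\nu$ on $\Omega$. Suppose that each step flips at most one spin, and flips any given spin with probability at most $1/N$. Allow any weights $w\ge0$ whose conditional mean given $x$ is $d\mu/d\nu(x)$. The Dirichlet form of a function $g(x)$ is then at most $\mathcal E_\nu(g)$, and the proof applies with $h=w(g-E^\mu g)$. So the lower bounds cover the heat bath chain and reversible versions of simulated tempering, even when the estimator uses the labels.

Since $\nu$ is unknown, we apply (2.2) to collections of functions whose total Dirichlet form is small for every $\nu$. The same device underlies the duality for fastest mixing chains [Sun, Boyd, Xiao and Diaconis (2006)]. We shall use the fact that $\sigma^2_\mu(g)\ge\mu(A)\mu(A')a^2$ when $g=a$ on $A$ and $g=0$ on $A'$.

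**LEMMA 2.2.** *Let $r$ be a positive integer, and let $A_1,\dots,A_q\subset\Omega$ have mutual distances at least $2r$. Suppose that, for each $j<q$, some member of $\mathcal F$ gives probability at least $p$ to each of $A_j$ and $A_{j+1}$. Then $V(\mathcal F)\ge4(q-1)(pr-\frac12)_+^2$.*

PROOF. Let $g_j=(r-d(\cdot,A_j))_+$. Under the corresponding distribution its standard deviation is at least $pr$. An edge across which $g_j$ changes has an endpoint within distance $r-1$ of $A_j$, so each edge contributes for at most one $j$. Bounding the minimum by the average gives $\sum_j\mathcal E_\nu(g_j)\le\frac12$. Now sum (2.2) over $j<q$. □

Next we construct the basic piece of our umbrellas. Let $d(x,y)=n\ge1$, and consider the subcube of configurations that agree with $x$ wherever $x$ and $y$ agree. Its $k$th *level* consists of the points at distance $k$ from $x$. Let $a_k$ be the average of $g$ on level $k$. Let $\Gamma_k(g)$ be the average squared increment of $g$ over the edges between levels $k-1$ and $k$. Then $(a_k-a_{k-1})^2\le\Gamma_k(g)$. If $\lambda$ spreads mass $w_k$ uniformly over level $k$, counting edges gives

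$$
N\mathcal E_\lambda(g)=\sum_{k=1}^n\kappa_k\Gamma_k(g),\qquad \kappa_k=\min\{kw_k,\,(n-k+1)w_{k-1}\}. \tag{2.3}
$$

Let $\omega_{xy}$ be the probability of this form with

$$
w_0=w_n=W^{-1},\qquad w_k=W^{-1}\min\{k,n-k\}^{-1/2}\quad(0<k<n). \tag{2.4}
$$

Weighting levels by the inverse square root of the local diffusivity is the rule of Trebst, Huse and Troyer (2004). Since $\sum_{k=1}^jk^{-1/2}\le2\sqrt j-1$ for $j\ge1$, the normalizing constant satisfies $W\le\sqrt{8n}$. Put $r_k=\min\{k,n-k+1\}$. For $1\le k\le n$, both $Ww_k$ and $Ww_{k-1}$ are at least $r_k^{-1/2}$. Therefore

$$
\kappa_k\ge\sqrt{r_k}/W,\qquad \sum_k\kappa_k^{-1}\le W^2\le8n. \tag{2.5}
$$

**PROPOSITION 2.3.** *Let $\lambda_{xy}=8N\,d(x,y)\,\omega_{xy}$, with $\lambda_{xx}=0$. Then, for every $g$,*

$$
(g(x)-g(y))^2\le\mathcal E_{\lambda_{xy}}(g). \tag{2.6}
$$

PROOF. By Cauchy–Schwarz, $(a_n-a_0)^2\le(\sum\kappa_k^{-1})(\sum\kappa_k\Gamma_k(g))$. Apply (2.3) and (2.5). □

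Finally, take $x$ and $y$ to be the all-plus and all-minus configurations, so that $n=N$, and write $\omega$ for $\omega_{xy}$. The measures that are uniform on each level are now the exchangeable ones. Let $m$ be the uniform probability on $\Omega$.

**PROPOSITION 2.4.** *Let $\nu$ be a positive exchangeable probability, with coefficients $\kappa_k$ in (2.3). Put*

$$
R=\sum_k\frac1{\kappa_k},\qquad R'=\max_k\frac{k(N-k+1)}{N\kappa_k}.
$$

*Then, for every exchangeable probability $\eta$ and every $g$,*

$$
\sigma^2_\eta(g)\le N\max\{R/4,R'\}\,\mathcal E_\nu(g), \tag{2.7}
$$

$$
E^\eta(g-E^mg)^2\le N\max\{R,R'\}\,\mathcal E_\nu(g). \tag{2.8}
$$

*For $\nu=\omega$ we have $R\le8N$ and $R'\le2N$.*

PROOF. Write $g=a+u$, where $a$ is the level average. Then $\Gamma_k(g)=\Gamma_k(a)+\Gamma_k(u)$. The left sides of (2.7) and (2.8) equal their values for $a$, plus $E^\eta u^2$. As in the preceding proof, $(\max a-\min a)^2\le NR\,\mathcal E_\nu(a)$. This bounds $E^\eta(a-E^ma)^2$, and one quarter of it bounds $\sigma^2_\eta(a)$.

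For $0<k<N$, identify level $k$ with the $k$-subsets of the sites, and let $\pi_k$ be its uniform distribution. The Bernoulli–Laplace chain exchanges a random member of the subset with a random nonmember. It has spectral gap $N/(k(N-k))$ [Diaconis and Shahshahani (1987)]. Hence the chain that deletes a random member and then adds a random missing site has gap $N/(k(N-k+1))$. If $X\sim\pi_k$ and $Y$ is the set after deletion, its Dirichlet form is $E\operatorname{Var}(u(X)\mid Y)\le E(u(X)-u(Y))^2=\Gamma_k(u)$. Thus

$$
E^{\pi_k}u^2\le\frac{k(N-k+1)}N\,\Gamma_k(u). \tag{2.9}
$$

Since $u$ vanishes on levels $0$ and $N$, we get $E^\eta u^2\le NR'\mathcal E_\nu(u)$. Both inequalities follow.

For $\omega$, (2.5) gives $R\le8N$ and

$$
R'^2\le\frac8N\max_k r_k(N+1-r_k)^2\le2(N+1)^2\le4N^2 .\qquad\square
$$

## 3. Example. The mean field Ising model.

Here $H_N=-(\sum_ix_i)^2/2$, and every Gibbs distribution is exchangeable. MP's distribution "uniform over energy levels" is the exchangeable probability $\nu_N$ with $w_k=1/(N+1)$. We compare it with $\omega$, which is also an explicit function of the energy.

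**THEOREM 3.1.** *For the mean field Ising model,*

$$
4N^2-O(N^{3/2})\le V(\mathcal G(H_N))\le V(\mathcal G(H_N),\omega)\le4N^2,
$$

*while $V(\mathcal G(H_N),\nu_N)=(1+o(1))N^2\log N$. The lower bound $4N^2-O(N^{3/2})$ holds for any family whose closure contains the uniform distribution $\mu_\infty$ on the two constant configurations. In particular, it holds for every connected ferromagnet.*

PROOF. By (2.7), the measure $2N^2\omega$ controls every exchangeable probability. Proposition 2.1(i) gives the upper bound.

For the lower bound, let $g$ depend only on the level. Give it $k$th increment $r_k^{-1/2}$ if $r_k<N/2$, and $0$ otherwise. In $\mathcal E_\nu(g)$, bound each minimum by the mass of the endpoint nearer to level $N/2$. A point on level $k<N/2$ is charged by $k$ edges, each with squared increment $1/k$, and the other half of the cube is symmetric. Therefore $\mathcal E_\nu(g)\le1/N$ for every $\nu$, exchangeable or not. Since $\sigma_{\mu_\infty}(g)=\sqrt{2N}-O(1)$, the bound follows from (2.2).

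For $\nu_N$ we have $\kappa_k=r_k/(N+1)$. Put $\Lambda=\sum_kr_k^{-1}=2\log N+O(1)$. Then $R=(N+1)\Lambda$ and $R'=N+1$, so (2.7) gives $V(\mathcal G(H_N),\nu_N)\le N(N+1)\Lambda/2$ for large $N$. The function with increments $1/r_k$ has $\sigma_{\mu_\infty}(g)=\Lambda/2$ and $\mathcal E_{\nu_N}(g)=\Lambda/(N(N+1))$. Then (2.2) gives a matching lower bound. □

## 4. Arbitrary Hamiltonians.

The smallest uniform bound on the importance sampling weights that any umbrella can achieve is

$$
A(\mathcal F)=\sum_x\sup_{\mu\in\mathcal F}\mu(x),
$$

known in coding theory as the Shtarkov sum. It measures duty (i) of the Introduction. The next result shows that duty (ii) never costs more than a further factor $4N^2$. We write $\mu*\eta$ for the law of the coordinatewise product of independent samples from $\mu$ and $\eta$.

**THEOREM 4.1.** (i) *Every family satisfies $V(\mathcal F)\le4N^2A(\mathcal F)$.*

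(ii) *For every probability $\mu$ and $0<\varepsilon\le1$, the Metropolis chain for $\nu=(1-\varepsilon)\mu+\varepsilon\,\mu*\omega$ has spectral gap at least $\varepsilon/(8N^2)$.*

PROOF. (i) Let $A=A(\mathcal F)$ and $\bar\mu(x)=A^{-1}\sup_\mu\mu(x)$. Let $X,Y$ be independent with law $\bar\mu$. For $\mu\in\mathcal F$, (2.6) and (2.1) give

$$
\sigma^2_\mu(g)\le A\sigma^2_{\bar\mu}(g)=\frac A2E(g(X)-g(Y))^2\le\mathcal E_\lambda(g),\qquad\lambda=\frac A2E\lambda_{XY}.
$$

Two independent copies of a spin differ with probability at most $1/2$. Hence $|\lambda|=4AN\,Ed(X,Y)\le2AN^2$, and Proposition 2.1(i) applies.

(ii) We have $\nu=\mu*\eta$, where $\eta=(1-\varepsilon)\delta_++\varepsilon\omega$ is exchangeable and $\delta_+$ is the point mass at the all-plus configuration. Multiplication by $z\in\Omega$ preserves the edges and $m$. So (2.8) holds for $\delta_z*\eta$ and $\delta_z*\omega$, with a centering $E^mg$ that does not depend on $z$. Averaging over $z$ and using (2.1),

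$$
\sigma^2_\nu(g)\le E^\nu(g-E^mg)^2\le8N^2\sum_z\mu(z)\mathcal E_{\delta_z*\omega}(g)\le\frac{8N^2}\varepsilon\,\mathcal E_\nu(g).\qquad\square
$$

By (i), any single distribution costs at most $4N^2$, and Theorem 3.1 shows that the constant is sharp. We may also apply (ii) with $\varepsilon=1/2$ to a normalized controlling measure. Thus, at the price of a factor 2, all our upper bounds are achieved by chains with spectral gap at least $1/(16N^2)$.

From now on, $c$ denotes positive absolute constants.

**THEOREM 4.2.** (i) *For every $H$,*

$$
V(\mathcal G(H))\le4N^2(1+N\log2).
$$

*For every large $N$, some pair interaction has $V(\mathcal G(H))\ge cN^3$.*

(ii) *If $\max H-\min H\le N$, then the family $\{\mu_\theta:0\le\theta\le1\}$ has cost at most $2N^{5/2}+4N^2$. For every large $N$, some such $H$ gives cost at least $cN^{5/2}$.*

PROOF. *Upper bounds.* List the configurations by increasing energy. The $k$th has probability at most $1/k$ at every temperature; this is the observation behind the ensemble of Hesselbo and Stinchcombe (1995). Hence $A(\mathcal G(H))\le1+N\log2$.

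In case (ii) we use an estimate familiar from cooling schedules [cf. Štefankovič, Vempala and Vigoda (2009)]. Sum the inequality $\sup_\theta\mu_\theta(x)\le\mu_0(x)+\int_0^1(\partial_\theta\mu_\theta(x))_+\,d\theta$ over $x$. Since $\sigma^2_{\mu_\theta}(H)=-\partial_\theta E^{\mu_\theta}H$, we obtain

$$
A\le1+\frac12\int_0^1\sigma_{\mu_\theta}(H)\,d\theta\le1+\frac12\big(E^{\mu_0}H-E^{\mu_1}H\big)^{1/2}\le1+\frac{\sqrt N}2 .
$$

Both upper bounds now follow from Theorem 4.1(i).

*Lower bound in* (i). Let $n$ be a power of 2. We build a circuit of $O(n)$ NAND gates with input bits $z_1,\dots,z_n$. It first computes the OR of the inputs and the $\log_2n$-bit index of the first input equal to 1. Given these data for each half of the input, $O(\log n)$ further gates suffice, so the recursion uses $O(n)$ gates in all. It then computes the $n-1$ nonempty parities of the index bits, with $O(1)$ gates each. Two different indices disagree in $n/2$ of these parities.

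Assign a bit to every input and every gate. To a gate with inputs $p,q$ and output $1-r$, attach the penalty $pq-2(p+q)r+3r$. This is 0 if the gate is correct and at least 1 otherwise. Set

$$
H=K^n\sum_{\text{gates}}\text{penalty}+\sum_{i=1}^nK^{n-i}z_i .
$$

Represent each bit as $(1-x_0x_v)/2$, where $x_0$ is one additional spin. Up to a constant, $H$ is then a pair interaction on $O(n)$ spins. Choose $n\ge cN$ so that at most $N$ spins are used, and leave the others free.

Take $\theta=K^{j-n-1/2}$, where $1\le j<n$. As $K\to\infty$, $\mu_\theta$ tends to the uniform distribution on the configurations with all gates correct and $z_1=\dots=z_{j-1}=0$. Let $A_j$ be the event that $x_0=+1$, all gates are correct and the first 1 is in position $j$. The limit gives probability $1/4$ to $A_j$ and $1/8$ to $A_{j+1}$. The sets $A_1,\dots,A_n$ have mutual distances at least $n/2$. For large $K$, Lemma 2.2 applies with $q=n$, $r=n/4$ and $p=1/10$.

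*Lower bound in* (ii). Let $n$ be the power of 2 in $(N/8,N/4]$. Use two groups $y,z$ of $n$ spins, and leave the others free. Put $S(y)=\sum y_i$ and $j(y)=\lfloor S(y)/\sqrt n\rfloor$. To the possible values of $j(y)$ assign distinct rows $\xi_j$ of an $n\times n$ Hadamard matrix, and let

$$
H=-S(y)-z\cdot\xi_{j(y)}.
$$

Then $\max H-\min H\le4n\le N$. Under $\mu_\theta$ the $y_i$ are independent with mean $\tanh\theta$. Given $y$, the spins of $z$ differ from those of $\xi_{j(y)}$ independently, with probability $(1+e^{2\theta})^{-1}$. This is below $0.19$ for $\theta\ge3/4$.

The sets $A_j=\{d(z,\xi_j)\le n/5\}$ have mutual distances at least $n/10$. For at least $c\sqrt n$ consecutive integers $j$, some $\theta\in[3/4,1]$ satisfies $n\tanh\theta=(j+1)\sqrt n$. At this $\theta$, the Berry–Esseen theorem for $S(y)$ and Chebyshev's inequality for $z$ show that $A_j$ and $A_{j+1}$ each have probability at least $c$. Lemma 2.2 with $r=\lfloor n/20\rfloor$ completes the proof. □

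## 5. Ferromagnets.

In the two preceding examples the typical configuration moves a macroscopic distance many times as the system cools. A ferromagnet cannot do this more than about $\log N$ times. We first show that this limits the cost, and then that the resulting bound is attained.

**LEMMA 5.1.** *For a ferromagnet and $0\le\theta_1<\dots<\theta_q$, there is a random path of at most $N(1+\log_2N)$ single spin flips that starts at the all-plus configuration and visits configurations $X_1,\dots,X_q$ with $X_i\sim\mu_{\theta_i}$.*

PROOF. Let $\phi_\theta$ be the random-cluster measure with cluster weight 2 and bond parameters $1-e^{-2\theta J_{ij}}$. We use two standard facts [Edwards and Sokal (1988); Grimmett (2006), Chapters 1 and 3]. First, giving independent uniform signs to the clusters of $\phi_\theta$ produces $\mu_\theta$. Second, by the FKG inequality, $\phi_\theta$ is stochastically increasing in $\theta$. We may therefore sample nested bond sets with laws $\phi_{\theta_1},\dots,\phi_{\theta_q}$.

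Walk from the all-plus configuration to an independent uniform one, using at most $N$ flips. Then insert the bonds one at a time. When a bond joins two clusters, give the smaller one the sign of the larger, one spin at a time, breaking ties by a fixed rule. Conditionally on the bond sets, the cluster signs are independent and uniform after each insertion. So the path visits configurations with the required laws. A spin is flipped only when its cluster at least doubles, which happens at most $\log_2N$ times. □

The next lemma adapts the dyadic argument of the Rademacher–Menshov inequality.

**LEMMA 5.2.** *For any path $z_0,\dots,z_\ell$ of single spin flips, there is a measure $\lambda$ with $|\lambda|\le8N\ell(2+\log_2N)^2$ such that $(g(z_t)-g(z_0))^2\le\mathcal E_\lambda(g)$ for all $t$ and $g$.*

PROOF. Let $b=\lceil\log_2N\rceil$. For $0\le j<b$, let $\lambda_j$ be the sum of $\lambda_{xy}$ over the pairs $(x,y)=(z_{i2^j},z_{(i+1)2^j})$. Let $\lambda_b$ be the sum over the pairs $(z_0,z_{i2^b})$ with $i\ge1$. Each of these measures has mass at most $8N\ell$; for $\lambda_b$, this uses $d\le N\le2^b$.

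Round $t$ down successively to multiples of $2,4,\dots,2^b$. This expresses $g(z_t)-g(z_0)$ as a sum of increments, using at most one pair from each of the $b+1$ collections. By Cauchy–Schwarz, (2.6) and (2.1), we can take $\lambda=(b+1)\sum_j\lambda_j$. □

**THEOREM 5.3.** *Every ferromagnet satisfies*

$$
V(\mathcal G(H))\le16N^2(2+\log_2N)^3 .
$$

*For every large $N$, there are couplings $J_i\ge0$ such that $H=-\sum_iJ_ix_ix_{i+1}$ has $V(\mathcal G(H))\ge cN^2\log^3N$.*

PROOF. *Upper bound.* Apply Lemma 5.2 to the random path of Lemma 5.1. Since $z_0$ is deterministic, (2.1) gives

$$
\sigma^2_{\mu_{\theta_i}}(g)\le E(g(X_i)-g(z_0))^2\le\mathcal E_{E\lambda}(g).
$$

Thus any finite set of Gibbs distributions is controlled by a measure of mass at most $8N^2(2+\log_2N)^3$. The measures obeying this mass bound that control a given $\mu_\theta$ form a compact set. Hence one of them controls every $\mu_\theta$, and Proposition 2.1(i) applies.

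*Construction of the chain.* Let $M$ be the power of 2 in $(N/4,N/2]$. Call the sites $M+1,\dots,N$ the *anchor*, and put $J_M=0$. For a power of two $n$, divide $1,\dots,M$ into consecutive *$n$-blocks* of length $n$. Rank the remaining bonds as follows: first those of the anchor, then the middle bonds of the 2-blocks from left to right, then those of the 4-blocks, and so on. Give the bond of rank $i$ the coupling $K^{-i}$. At $\theta=K^{i+1/2}$, as $K\to\infty$, the Gibbs distribution tends to the uniform distribution on the configurations that satisfy the first $i$ bonds.

Let $n$ range over the powers of 2 in $[2,\sqrt M]$. The $n$-blocks form $B=M/(2n)$ consecutive pairs, and we let $0\le t<B/2$. One of the limits above is the uniform distribution $\mu_{n,t}$ on configurations that are constant on the anchor, on each $n$-block and on each of the first $t$ pairs. Call a pair *split* if its two blocks have opposite signs. Let $T_{n,t}$ consist of those configurations in the support of $\mu_{n,t}$ for which

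(a) the anchor is positive; and

(b) for every $1\le u\le B-t$, at least $u/3$ of the pairs $t+1,\dots,t+u$ are split.

Condition (b) says that a random walk $S_u$ with equally likely steps $+2$ and $-1$ stays nonnegative. Since $(2/3)^{S_u}$ is a supermartingale, the walk reaches $-1$ with probability at most $2/3$. Therefore $\mu_{n,t}(T_{n,t})\ge1/6$.

A split pair differs from a constant pair at $n$ sites. By (b),

$$
d(T_{n,s},T_{n,t})\ge\frac{n|t-s|}3,\qquad d(T_{n,t},T_{n',t'})\ge\frac{nB}6=\frac M{12}\quad(n<n'). \tag{5.1}
$$

*Test functions.* Put $\rho=M/24$ and

$$
g_{n,t}(x)=\Big(\log\frac{\rho}{n+d(x,T_{n,t})}\Big)_+ .
$$

For large $N$ this equals $\log(\rho/n)\ge c\log N$ on $T_{n,t}$. It vanishes when the whole anchor is negative, and it changes by at most 1 across an edge. Fix $K$ so large that, for each $(n,t)$, some Gibbs distribution gives probability at least $1/7$ to each of these two events. Then (2.2) yields, for every $\nu$,

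$$
V(\mathcal G(H),\nu)\,\mathcal E_\nu(g_{n,t})\ge c\log^2N. \tag{5.2}
$$

Let $U_n$ be the set of points at distance less than $\rho$ from $\bigcup_tT_{n,t}$. These sets are disjoint by (5.1), and $g_{n,t}$ changes only across edges inside $U_n$. We claim that

$$
\sum_t\mathcal E_\nu(g_{n,t})\le\frac{2304}{nN}\,\nu(U_n). \tag{5.3}
$$

To prove this, fix $n$. Let $D(x)$ be the distance from $x$ to the configurations that are constant on $n$-blocks and positive on the anchor. It is the sum of the minority counts of the blocks, plus the number of negative anchor spins. Since $n$ is even, every flip changes $D$ by exactly 1. At most $2D(x)$ flips decrease it, the factor 2 allowing for tied blocks. Bound the minimum on each edge by the mass of the endpoint $x$ with the larger $D$. At that endpoint $D=D(x)\ge1$.

Write $d_t=d(x,T_{n,t})$, and let $t^*$ minimize $d_t$. We have $d_t\ge D$, and $d_t\ge n|t-t^*|/6$ by (5.1). Hence $n+d_t\ge\{D+n(|t-t^*|+1)\}/12$, and

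$$
\sum_t(n+d_t)^{-2}\le288\sum_{i\ge1}(D+ni)^{-2}\le\frac{288}{nD}.
$$

Across any edge at $x$, the function $g_{n,t}$ changes by at most $2/(n+d_t)$. The squared increments charged to $x$ therefore total at most $2D\cdot4\cdot288/(nD)=2304/n$. This proves (5.3).

Finally, multiply (5.2) by $n$ and sum over $n$ and $t$. There are $M/(4n)$ values of $t$ for each $n$, and $\lfloor\frac12\log_2M\rfloor$ values of $n$. By (5.3) and the disjointness of the $U_n$,

$$
\frac{2304}N\,V(\mathcal G(H),\nu)\ge cN\log^3N
$$

for every $\nu$. □

REMARK. The extremal examples in Theorems 4.2(i) and 5.3 have couplings of very different sizes, and the one in Theorem 4.2(ii) is not a pair interaction. For the usual Ising model in a box of $\mathbb Z^d$, Theorems 3.1 and 5.3 determine the cost up to a factor $O(\log^3N)$.

## APPENDIX

MP proved that the heat bath chain for $\nu_N$ has spectral gap at least $2/(N(N+1))$. Their argument, by Dobrushin's criterion, uses the explicit conditional probabilities of $\nu_N$. We show that the same constant applies to every convolution of $\nu_N$.

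**THEOREM A.1.** *For every probability $\mu$ on $\Omega$, the heat bath and Metropolis chains for $\nu=\mu*\nu_N$ have spectral gap at least $2/(N(N+1))$, and $d\mu/d\nu\le N+1$.*

By Proposition 2.1 of MP, their bound $s^\nu_\mu(f)\le(N+1)^3\sigma^2_\mu(f)$ therefore holds for every $\mu$, with this choice of $\nu$.

PROOF. The bound on $d\mu/d\nu$ holds because $\nu_N$ gives mass $1/(N+1)$ to the all-plus configuration. The heat bath form $\mathcal E^{\rm HB}_\lambda$ is obtained by replacing $\min\{\lambda(x),\lambda(y)\}$ with the smaller quantity $\lambda(x)\lambda(y)/(\lambda(x)+\lambda(y))$. This is concave and homogeneous, so (2.1) remains true. As in Theorem 4.1(ii), it suffices to prove

$$
E^{\nu_N}(g-E^mg)^2\le\frac{N(N+1)}2\,\mathcal E^{\rm HB}_{\nu_N}(g)=\frac1{2(N+1)}\sum_{k=1}^Nk(N-k+1)\Gamma_k(g), \tag{A.1}
$$

where the equality comes from counting edges. Both sides split under the decomposition $g=a+u$ of Proposition 2.4. For $u$, the inequality follows from (2.9).

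For $a$, subtract a constant and write $a=\sum_{j=1}^N\alpha_jq_j$, where the $q_j$ are the orthonormal polynomials of the uniform distribution on $\{0,\dots,N\}$. These are the Hahn polynomials with both parameters zero. By their difference equation [Koekoek, Lesky and Swarttouw (2010), Section 9.5], the right side of (A.1) equals $\frac12\sum j(j+1)\alpha_j^2$. The left side is $\sum\alpha_j^2+(E^ma)^2$.

Let $p$ be uniform on $[0,1]$, and let $k$ be binomial$(N,p)$ given $p$, so that $k$ is uniform. Put $G(p)=E(a_k\mid p)$. Then $G(\frac12)=E^ma$. Conditional expectation in either direction is an $L^2$ contraction that does not raise the degree of a polynomial. Consequently $E(q_j(k)\mid p)=b_jP_j(p)$, where $P_j$ is the orthonormal Legendre polynomial on $[0,1]$ and $|b_j|\le1$.

The form $\int p(1-p)F'^2$ has eigenfunctions $P_j$ and eigenvalues $j(j+1)$. So $\int F^2\le\frac12\int p(1-p)F'^2$ for Lipschitz $F$ with mean zero. Apply this to the odd extensions about $\frac12$ of each half of $G-G(\frac12)$, and average:

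$$
\int_0^1\big(G-G(\tfrac12)\big)^2dp\le\frac12\int_0^1p(1-p)G'^2\,dp .
$$

In terms of the coefficients, this says

$$
(E^ma)^2\le\sum_{j\ge1}\Big(\frac{j(j+1)}2-1\Big)b_j^2\alpha_j^2\le\sum_{j\ge1}\Big(\frac{j(j+1)}2-1\Big)\alpha_j^2 ,
$$

which is (A.1) for $a$. □
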